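# Neural Collapse to Multiple Centers From a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural Collapse to Multiple Centers (NCMC) describes the global minimizers of an Unconstrained Features Model (UFM) in which each class owns several directions, called centers. Yan et al. showed that the optimal features of a class coincide and point along the mean of its centers, and they computed the optimal norms. Their argument tracks equality through a chain of inequalities and then optimizes a length and an angle. In this work, we replace that argument by one identity, which writes the objective as a constant plus squares that can all vanish together. The theorem is read off from the squares, for balanced and imbalanced data at once. The proof uses only the expansion of inner products, and it shows that the optimality conditions are sufficient as well as necessary. It also corrects the degenerate clause of the original statement: a class that misses its threshold vanishes without forcing the other classes to vanish.

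## 1 Introduction

Late in training, the last-layer features of a deep classifier concentrate at their class means, and the means form a symmetric frame. This is Neural Collapse (NC) [1]. It is usually analyzed in the UFM [2] or the layer-peeled model [3], where the features are free variables.

For the regularized MSE loss with one-hot labels and no bias, the optimal class means are orthogonal. Tirer and Bruna [4] prove this for balanced data by a sequence of lower bounds, and Zhou et al. [5] analyze the optimization landscape. Dang et al. [6] treat imbalanced data through critical points and singular value decompositions, and Liu [7] gives a second proof.

Yan et al. [8] assign several centers to each class, so that minor classes can be given more directions. Their main result is the NCMC theorem [8, Theorem 3.4], whose balanced version is [8, Theorem 3.3]. Theirs is the only earlier proof we know. In the manner of [4], it discards the cross-class terms, applies Jensen's inequality over the samples and again over the centers, and applies Young's inequality to the regularizers. It then minimizes over the classifier norm, and finally over the angle between a feature and its centers.

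In this paper we show that none of these steps is needed. Specifically,

1. We prove the NCMC theorem by **completing the square once**. The resulting identity (13) gives the collapse, the direction, the orthogonality, the norms and the threshold together. The whole proof is in Appendix B. It uses no derivative, matrix inverse, spectral decomposition or cited result.

2. We determine **all global minimizers for all positive regularization parameters** (Theorem 3.4). Under the threshold hypothesis of [8], we obtain every conclusion stated there. The further claim that the origin is optimal whenever this hypothesis fails is false in general. We give a counterexample and the exact replacement (Remarks 3.5 and 3.6).

3. The same calculation settles the **fixed classifier** case (Corollary 3.7). It also shows that NCMC occurs when no orthogonality is imposed between different classes (Corollary 3.8).

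## 2 Preliminaries

### 2.1 Neural Collapse

Write $[A]=\{1,\dots,A\}$. There are $K$ classes, class $k$ has $n_k\ge1$ samples, and $N=\sum_k n_k$. The feature of sample $i$ in class $k$ is $\mathbf h_{k,i}\in\mathbb R^d$, and these vectors are the columns of $\mathbf H\in\mathbb R^{d\times N}$. The features *collapse* if $\mathbf h_{k,i}$ does not depend on $i$, in which case we call the common value $\mathbf h_k$. Vector norms are Euclidean and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 The Unconstrained Features Model with MSE Loss

Let $\mathbf W_0=[\mathbf w_1,\dots,\mathbf w_K]^\top\in\mathbb R^{K\times d}$ be the classifier, and fix $\lambda_{W_0},\lambda_H>0$. With one-hot label matrix $\mathbf Y_0$, the bias-free UFM is

$$
\min_{\mathbf W_0,\mathbf H}\ \frac1{2N}\|\mathbf W_0\mathbf H-\mathbf Y_0\|_F^2+\frac{\lambda_{W_0}}2\|\mathbf W_0\|_F^2+\frac{\lambda_H}2\|\mathbf H\|_F^2. \tag{1}
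$$

The model of [8] keeps both regularizers, but computes the first term with a frame of centers built around $\mathbf W_0$.

## 3 Main Results

We first illustrate the method on scalars, then recall the multi-center model and state the results. Definition 3.2, Theorems 3.3 and 3.4, and Corollary 3.7 carry the same numbers as their counterparts in [8].

### 3.1 Completing the Square: A Toy Example

For real $w,h,t$ and $\lambda>0$,

$$
(wh-1)^2+\lambda(w^2+h^2)=(wh-1+t)^2+\lambda\Big(h-\frac t\lambda w\Big)^2+\lambda\Big(1-\frac{t^2}{\lambda^2}\Big)w^2+t(2-t). \tag{2}
$$

Take $t=\min\{1,\lambda\}$. The first three terms on the right are then nonnegative. They all vanish exactly when $h=tw/\lambda$ and $w^2=1-t$, so (2) solves this nonconvex problem. The number $t$ is the residual $1-wh$ at the optimum. The same calculation works for vectors.

**Proposition 3.1.** *For any real matrix $\mathbf W$, vectors $\mathbf h,\mathbf y$ of matching sizes, $\mu>0$ and $t\in\mathbb R$,*

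$$
\begin{aligned}
\|\mathbf W\mathbf h-\mathbf y\|^2+\mu\|\mathbf h\|^2
={}&\|\mathbf W\mathbf h-(1-t)\mathbf y\|^2+\mu\Big\|\mathbf h-\frac t\mu\mathbf W^\top\mathbf y\Big\|^2\\
&+t(2-t)\|\mathbf y\|^2-\frac{t^2}\mu\|\mathbf W^\top\mathbf y\|^2 .
\end{aligned}\tag{3}
$$

This identity is classical. Its two squares form the duality gap of ridge regression at the dual point $t\mathbf y$ (see [9] for the dual problem). Our observation is that, in the multi-center model, one value of $t$ per class serves for every frame, because the classifier regularizer absorbs the negative term.

### 3.2 Centers and the Multi-Center Frame

Fix positive integers $f_1,\dots,f_K$ and an angle $\theta\in[0,\pi/2]$. Put $F=\sum_kf_k$ and $S=\sum_kf_kn_k$, and assume throughout that $d\ge F+K$. In the notation $F=fK$ of [8], this reads $d\ge(f+1)K$.

**Definition 3.2** (Centers, after [8])**.** Let $\mathbf V$ have rows $\mathbf v_j^{(k)}\in\mathbb R^d$ for $k\in[K]$, $j\in[f_k]$. We write $(\mathbf V,\mathbf W_0)\in\overline{\mathcal C}$ if the $F+K$ vectors $\mathbf v_j^{(k)},\mathbf w_k$ are pairwise orthogonal and $\|\mathbf v_j^{(k)}\|=\|\mathbf w_k\|$ for all $k,j$. The subset on which every $\mathbf w_k\neq\mathbf 0$ is $\mathcal C$. The **centers** of class $k$ and their mean are

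$$
\mathbf w_j^{(k)}=\mathbf v_j^{(k)}\cos\theta+\mathbf w_k\sin\theta,\qquad
\overline{\mathbf w}^{(k)}=\frac1{f_k}\sum_{j=1}^{f_k}\mathbf w_j^{(k)}. \tag{4}
$$

The **multi-center frame** $\mathbf W\in\mathbb R^{F\times d}$ has the centers as its rows.

The label $\mathbf y_k\in\{0,1\}^F$ is the indicator of the $f_k$ rows that belong to class $k$. Column $(k,i)$ of $\mathbf Y\in\mathbb R^{F\times N}$ is $\mathbf y_k$. The problem is

$$
\mathbf P:\quad\min_{(\mathbf V,\mathbf W_0)\in\overline{\mathcal C},\ \mathbf H}\ \mathcal L:=\frac1{2S}\|\mathbf W\mathbf H-\mathbf Y\|_F^2+\frac{\lambda_{W_0}}2\|\mathbf W_0\|_F^2+\frac{\lambda_H}2\|\mathbf H\|_F^2. \tag{5}
$$

Yan et al. write the constraint as $\mathcal C$ but also allow the zero solution, which lies only in $\overline{\mathcal C}$. We solve the problem on $\overline{\mathcal C}$ and deduce the answer on $\mathcal C$ in Remark 3.5. The results use the positive constants

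$$
\mu=S\lambda_H,\qquad c_k=\sqrt{\frac{\cos^2\theta}{f_k}+\sin^2\theta},\qquad
\kappa_k=\frac S{f_kc_k}\sqrt{\frac{\lambda_{W_0}\lambda_H}{n_k}},\qquad t_k=\min\{1,\kappa_k\}. \tag{6}
$$

The constant $c_k$ is called $\cos\alpha_k^*$ in [8]. The threshold hypothesis of [8, Theorem 3.4] says exactly that $\kappa_k<1$ for all $k$.

### 3.3 Neural Collapse to Multiple Centers (NCMC)

We begin with the balanced setting of [8], in which all classes have the same size and the same number of centers. All proofs are in Appendix B.

**Theorem 3.3.** *Let $n_k=n$ and $f_k=f$ for all $k$, and write $c=c_k$. If $K\sqrt{n\lambda_H\lambda_{W_0}}\le c$, then at every global minimizer of $\mathbf P$ the features collapse to pairwise orthogonal vectors $\mathbf h_k\propto\overline{\mathbf w}^{(k)}$, and*

$$
\|\mathbf w_k\|^2=\frac1c\sqrt{\frac{n\lambda_H}{\lambda_{W_0}}}-\frac{Kn\lambda_H}{c^2},\qquad
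\lambda_{W_0}\|\mathbf w_k\|^2=n\lambda_H\|\mathbf h_k\|^2. \tag{7}
$$

*Moreover, $\|\mathbf h_k\|$, $\langle\mathbf w_k,\mathbf h_k\rangle$ and $\langle\mathbf w_j^{(k)},\mathbf h_k\rangle$ do not depend on $k$ or $j$. If $K\sqrt{n\lambda_H\lambda_{W_0}}>c$, the only minimizer is $(\mathbf 0,\mathbf 0,\mathbf 0)$.*

The main theorem allows arbitrary $n_k$ and $f_k$.

**Theorem 3.4.** *Problem $\mathbf P$ attains its minimum $\mathcal L^*=\frac1{2S}\sum_kn_kf_kt_k(2-t_k)$. A feasible triple $(\mathbf V,\mathbf W_0,\mathbf H)$ is a global minimizer if and only if, for all $k\in[K]$ and $i\in[n_k]$,*

$$
\mathbf h_{k,i}=\mathbf h_k:=\frac{t_kf_k}\mu\,\overline{\mathbf w}^{(k)}
\qquad\text{and}\qquad
\|\mathbf w_k\|^2=\frac{\mu(1-t_k)}{t_kf_kc_k^2}. \tag{8}
$$

*In particular, every global minimizer satisfies*

$$
\langle\mathbf w_j^{(k)},\mathbf h_k\rangle=1-t_k\quad(j\in[f_k]),\qquad
\langle\mathbf h_{k'},\mathbf h_k\rangle=0\quad(k'\ne k). \tag{9}
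$$

*For each class with $\kappa_k<1$,*

$$
\|\mathbf w_k\|^2=\frac1{c_k}\sqrt{\frac{n_k\lambda_H}{\lambda_{W_0}}}-\frac{S\lambda_H}{f_kc_k^2}>0,\qquad
\|\mathbf h_k\|^2=\frac{\lambda_{W_0}}{n_k\lambda_H}\|\mathbf w_k\|^2. \tag{10}
$$

*For each class with $\kappa_k\ge1$, the vectors $\mathbf w_k$, $\mathbf v_j^{(k)}$ and $\mathbf h_k$ are zero.*

Conclusion (26) of [8] is contained in (8), and its conclusions (27) and (28) are contained in (9). Its conclusion (29) becomes (10) on dividing out the fraction. Likewise, Theorem 3.3 contains its conclusions (22)–(25).

*Remark* 3.5. If every $\kappa_k<1$, the constraints $\mathcal C$ and $\overline{\mathcal C}$ give the same minimizers. If some $\kappa_k\ge1$, the infimum under $\mathcal C$ is still $\mathcal L^*$, but it is not attained.

*Remark* 3.6. By Theorem 3.4, the origin is optimal exactly when $\kappa_k\ge1$ for **every** $k$. The "otherwise" clause of [8, Theorem 3.4] must be read in this way, since it fails when only some classes miss the threshold.

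For example, take $K=2$, $f_1=f_2=1$, $(n_1,n_2)=(9,1)$ and $\lambda_{W_0}=\lambda_H=\frac15$, so that $(\kappa_1,\kappa_2)=(\frac23,2)$. Choose $\|\mathbf w_1\|=1$ and $\mathbf h_{1,i}=\frac13\mathbf w_1^{(1)}$, and set all vectors of class 2 to zero. Then $\mathcal L=\frac{4+1}{20}+\frac1{10}+\frac1{10}=\frac9{20}$, whereas the origin gives $\frac12$.

### 3.4 NCMC for Fixed Classifiers and Relaxed Frames

The same squares handle a frame that is frozen, and a frame that has more freedom than Definition 3.2 allows.

**Corollary 3.7.** *Fix $(\mathbf V,\mathbf W_0)\in\overline{\mathcal C}$. The unique minimizer of $\mathcal L$ over $\mathbf H$ is*

$$
\mathbf h_{k,i}=\mathbf h_k=\frac{f_k}{f_kc_k^2\|\mathbf w_k\|^2+S\lambda_H}\,\overline{\mathbf w}^{(k)}. \tag{11}
$$

*This vector has equal inner products with the centers of class $k$, and it is orthogonal to the centers and features of every other class. If $\|\mathbf w_k\|=1$, then $\|\mathbf h_k\|=f_kc_k/(f_kc_k^2+S\lambda_H)$.*

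**Corollary 3.8.** *In Definition 3.2, require orthogonality only between vectors of the same class. Then the minimum of $\mathcal L$ is still $\mathcal L^*$. Every global minimizer still satisfies (8) and (9), and satisfies (10) whenever $\kappa_k<1$.*

## 4 Conclusion

The multi-center objective exceeds its minimum by an explicit sum of squares. One group of squares places each feature on the mean of its centers. A second group prescribes the predictions, and hence the classifier norms. A third group is present only for classes that miss their threshold. NCMC is the statement that these squares vanish.

# APPENDIX

## A Related Work

**Chains of inequalities.** The model and the NCMC conclusions are due to Yan et al. [8], which is the closest earlier work. The strategy of successive lower bounds appears for problem (1) in [4]. Massion et al. [10] also use Jensen's inequality to obtain collapse, for general label encodings. In such arguments each inequality brings its own equality condition. Here the only inequality is that squares are nonnegative, and the optimal direction appears inside one of the squares.

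**Spectral arguments.** Problem (1) can be solved by reducing it to scalar problems for singular values [5, 6, 7]. These results concern an unconstrained matrix penalized by its own Frobenius norm. They do not cover $\mathbf P$ as stated, since there $\mathbf W$ is constrained and the penalty falls on $\mathbf W_0$. Our proof needs neither the reduction nor the scalar minimization that follows it. The class-by-class vanishing in Remark 3.6 was found for (1) by Dang et al. [6], and (10) agrees with their norms when $f_k=1$ for all $k$.

**Exact decompositions.** Han et al. [11] split the MSE loss exactly around the least-squares classifier, which depends on the features through a matrix inverse. We instead expand around the fixed targets $(1-t_k)\mathbf y_k$, using the duality gap of ridge regression [9]. The factor $1-t_k=\max\{0,1-\kappa_k\}$ is the soft threshold familiar from singular value thresholding [12]. These connections explain the choice of $t_k$, but the proofs below do not rely on them.

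## B Proofs of the Theorems and Their Corollaries

*Proof of Proposition 3.1.* Expand the two squares on the right of (3). Their cross terms are $-2(1-t)\langle\mathbf y,\mathbf W\mathbf h\rangle$ and $-2t\langle\mathbf y,\mathbf W\mathbf h\rangle$. The terms in $\|\mathbf W^\top\mathbf y\|^2$ cancel, and $(1-t)^2+t(2-t)=1$. So both sides equal $\|\mathbf W\mathbf h\|^2-2\langle\mathbf y,\mathbf W\mathbf h\rangle+\|\mathbf y\|^2+\mu\|\mathbf h\|^2$. □

*Proof of Theorem 3.4.* By Definition 3.2, the mean $\overline{\mathbf w}^{(k)}=\frac{\cos\theta}{f_k}\sum_j\mathbf v_j^{(k)}+\mathbf w_k\sin\theta$ has inner product $c_k^2\|\mathbf w_k\|^2$ with each center of class $k$, and is orthogonal to all other centers. Thus

$$
\mathbf W^\top\mathbf y_k=f_k\overline{\mathbf w}^{(k)},\qquad
\|\overline{\mathbf w}^{(k)}\|^2=c_k^2\|\mathbf w_k\|^2,\qquad
\mathbf W\overline{\mathbf w}^{(k)}=c_k^2\|\mathbf w_k\|^2\,\mathbf y_k. \tag{12}
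$$

Sum (3) over all samples, with $(\mathbf h,\mathbf y,t)=(\mathbf h_{k,i},\mathbf y_k,t_k)$, and add $S\lambda_{W_0}\|\mathbf W_0\|_F^2$. Since $\|\mathbf y_k\|^2=f_k$, and $n_kf_k^2c_k^2/\mu=S\lambda_{W_0}/\kappa_k^2$ by (6), every feasible triple satisfies

$$
\boxed{\begin{aligned}
2S(\mathcal L-\mathcal L^*)={}&\mu\sum_{k,i}\Big\|\mathbf h_{k,i}-\frac{t_kf_k}\mu\overline{\mathbf w}^{(k)}\Big\|^2
+\sum_{k,i}\big\|\mathbf W\mathbf h_{k,i}-(1-t_k)\mathbf y_k\big\|^2\\
&+S\lambda_{W_0}\sum_k\Big(1-\frac{t_k^2}{\kappa_k^2}\Big)\|\mathbf w_k\|^2 .
\end{aligned}}\tag{13}
$$

All three sums are nonnegative, because $0<t_k\le\kappa_k$.

- The first sum vanishes exactly when the first equation of (8) holds.
- In that case (12) gives $\mathbf W\mathbf h_{k,i}=\mu^{-1}t_kf_kc_k^2\|\mathbf w_k\|^2\mathbf y_k$. So the second sum vanishes exactly when the second equation of (8) holds.
- The third sum then vanishes automatically: either $t_k=\kappa_k$, or $t_k=1$ and (8) gives $\mathbf w_k=\mathbf 0$.

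Feasible triples satisfying (8) exist: scale $F+K$ orthonormal vectors to the prescribed lengths, and define $\mathbf H$ by (8). Hence the minimum is $\mathcal L^*$, and (8) characterizes the minimizers.

The remaining assertions are substitutions. We have $\mathbf W\mathbf h_k=(1-t_k)\mathbf y_k$, and $\mathbf h_{k'}$ is a linear combination of the centers of class $k'$. This gives (9). If $\kappa_k\ge1$, then $t_k=1$, so $\mathbf w_k$, $\mathbf v_j^{(k)}$ and $\mathbf h_k$ vanish. If $\kappa_k<1$, then $t_k=\kappa_k$, and (8) and (12) give

$$
\|\mathbf w_k\|^2=\frac\mu{f_kc_k^2}\Big(\frac1{\kappa_k}-1\Big)>0,\qquad
\|\mathbf h_k\|^2=\Big(\frac{\kappa_kf_kc_k}\mu\Big)^2\|\mathbf w_k\|^2 .
$$

These are (10), since $\kappa_kf_kc_k/\mu=\sqrt{\lambda_{W_0}/(n_k\lambda_H)}$. □

*Proof of Theorem 3.3.* Here $S=Kfn$, so every $\kappa_k$ equals $\kappa=K\sqrt{n\lambda_H\lambda_{W_0}}/c$ and every $t_k$ equals $t=\min\{1,\kappa\}$. Apply Theorem 3.4. For $\kappa<1$, (10) becomes (7). For $\kappa\ge1$ the only minimizer is the origin, which satisfies (7) when $\kappa=1$. Finally, (8) gives $\langle\mathbf w_k,\mathbf h_k\rangle=(1-t)\sin\theta/c^2$, and (9) gives $\langle\mathbf w_j^{(k)},\mathbf h_k\rangle=1-t$. □

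*Proof of Remark 3.5.* If every $\kappa_k<1$, all minimizers over $\overline{\mathcal C}$ lie in $\mathcal C$ by (10), so the two problems have the same minimizers. Otherwise none of them lies in $\mathcal C$. In that case, replace each zero length in the construction above by $\varepsilon>0$. This gives points feasible for $\mathcal C$ whose loss tends to $\mathcal L^*$ as $\varepsilon\to0$. □

*Proof of Corollary 3.7.* Apply (3) to each sample of class $k$ with $t=\mu/(\mu+f_kc_k^2\|\mathbf w_k\|^2)$. Only the two squares depend on the feature. By (12), the second square vanishes exactly at (11), and the first vanishes there too. The inner products and the norm follow from (12). □

*Proof of Corollary 3.8.* Identity (13) uses only the first two equations of (12), and these involve a single class. So it holds on the enlarged feasible set. That set contains $\overline{\mathcal C}$, so its minimum is $\mathcal L^*$, and all three sums vanish at any minimizer. This gives the first equation of (8), together with $\mathbf W\mathbf h_k=(1-t_k)\mathbf y_k$. Taking the inner product of the latter with $\mathbf y_k$ gives $t_kf_k^2c_k^2\|\mathbf w_k\|^2/\mu=(1-t_k)f_k$, which is the second equation of (8). Equations (9) and (10) follow by the same substitutions as before. □

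## C Impact and Limitations

**Impact.** Identity (13) holds at every feasible point, so it also controls approximate minimizers. If $\mathcal L\le\mathcal L^*+\varepsilon$, its first sum gives

$$
\sum_{k,i}\Big\|\mathbf h_{k,i}-\frac{t_kf_k}{\mu}\overline{\mathbf w}^{(k)}\Big\|^2\le\frac{2\varepsilon}{\lambda_H}.
$$

**Limitations.** The argument is specific to the bias-free UFM with squared loss. It does not address training dynamics, the Cosine Loss of [8], or test accuracy.
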